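# Learning invariances from another agent's log

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear bandits whose parameter is the sum of an invariant component of dimension $m$ and a drifting residual component of dimension $r$. Lazzaretto, Peters and Pfister (2026) learn the invariant component from historical data in which the two groups of features are uncorrelated. An agent that reacts to the drift correlates them, even if they are independent for every fixed action. We determine what can be learned from the log of such an agent when its policy is unknown. Suppose that there are $K$ actions and that the residual may change every $n$ rounds. If the log stores only the chosen features, the invariant component is not identified. If it also stores the rejected ones, the minimax error after $T_0$ rounds is of order $(m/T_0)^{\alpha}$, where
$$\alpha=\frac12\Big(1-\frac{1}{1+q+\dots+q^n}\Big),\qquad q=\frac{2}{(K-1)(r-1)}.$$
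For both kinds of log we also obtain, up to logarithmic factors, the minimax error at every drift speed and the minimax regret of a subsequent online phase.

## 1 Introduction

In a linear contextual bandit, an agent repeatedly sees a feature vector for each of $K$ actions, picks one, and receives a noisy linear function of it. When the linear parameter drifts, the usual remedy is to forget old data (Cheung et al., 2019; Russac et al., 2019).

Lazzaretto et al. (2026) point out that forgetting is wasteful if the parameter moves only in a residual subspace of dimension $r$. Their algorithm, ISD-linUCB, estimates the other $m$ coordinates by least squares on $T_0$ historical rounds. With known subspaces and well-conditioned features, its regret over $T$ new rounds is $\tilde O(r\sqrt T+T\sqrt{m/T_0})$. About $mT$ historical rounds therefore make the invariant component as good as known.

The argument needs the invariant and residual parts of the *logged* features to be uncorrelated. This holds in their experiments, where past actions are uniformly random. Most logs, however, come from a decision maker who looked at the features and knew something about current conditions. We ask how much history is worth when we do not know how its actions were chosen.

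The answer depends on what was stored. We call the $K$ feature vectors offered in a round its *menu*. Suppose that the residual moves by at most $v$ once every $n$ rounds, and write $\Delta_0=\sqrt{m/T_0}$. Our contributions are the following, with rates stated up to logarithmic factors.

1. If menus are stored, the minimax error is $\Delta_0\max\{1,v/\Delta_0\}^{1/(1+q+\dots+q^n)}$. For $v$ of constant order, our bounds match up to constants. This is the main result.
2. If only the chosen features are stored, the minimax error is $\Delta_0+v$. It is attained by one pass of gradient descent run backward in time.
3. In both cases the minimax regret is $\sqrt T+\min\{\sqrt{mT},T\Delta\}$, where $\Delta$ is the minimax error and $K,r,n$ are fixed.

For example, take $K=5$ and $r=3$, as in an experiment of Lazzaretto et al., and let the residual change freely in every round. With menus, removing $m$ from the regret takes $mT^5$ historical rounds rather than $mT$. Without menus, no amount of history suffices.

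The closest earlier results come from panel econometrics. Chamberlain (2022) shows that common coefficients can be unidentified when there are several unit-specific coefficients and the regressors react to past outcomes. Lee (2026) bounds identified sets in such models. The non-identification in item 2 is of this kind. Item 1 shows that observed menus restore identification and gives the optimal rate for each $n$. We know of no earlier minimax rate for this problem. Appendix A discusses other work and the ideas we borrow.

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean and operator norms. For a unit vector $z$, let $P_z=I-zz^\top$. Constants $c,C>0$ may change from line to line and depend only on $K,r,n$ and the number $\kappa$ in Assumption 1. We set
$$d=(K-1)(r-1),\qquad q=2/d,\qquad Q_k=1+q+\dots+q^k .$$

## 2 Problem setting

We take the subspace decomposition as known and use coordinates adapted to it. Action $a$ in round $t$ has features $\varphi_{t,a}=(x_{t,a},z_{t,a})\in\mathbb R^m\times\mathbb R^r$, and the menu is $X_t=(\varphi_{t,a})_{a\in[K]}$. We write $\varphi_t=(x_t,z_t)$ for the features of the chosen action $a_t$. The reward is
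$$R_t=x_t^\top\beta+z_t^\top\delta_t+\epsilon_t,\qquad \|\beta\|\le1,\quad\|\delta_t\|\le1 .$$
The invariant component $\beta$ and the residual path $(\delta_t)$ are deterministic and unknown.

Menus, actions and rewards are adapted to a filtration $(\mathcal F_t)$, and $X_t$ is independent of $\mathcal F_{t-1}$. The noise is sub-Gaussian: $\mathbb E[e^{s\epsilon_t}\mid\mathcal F_{t-1},X_t,a_t]\le e^{s^2}$ for all real $s$. Nothing else is assumed about the actions. In particular, the agent may have information about $\delta_t$ that is not in the log.

**Assumption 1 (independent features).** We have $K,r\ge2$. All vectors $x_{t,a}$ and $z_{t,a}$ are independent, with laws that do not depend on $(t,a)$. The entries of $x_{t,a}$ are independent and symmetric, have variance one, and are bounded by $\kappa$. The vector $z_{t,a}$ has a density in $[1/\kappa,\kappa]$ with respect to the uniform law on the unit sphere.

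**Setting 1.** There are $T_0\ge\max\{m,3\}$ historical rounds, divided into consecutive blocks of length $n$. The residual is constant on each block, and $\|\delta_{t+1}-\delta_t\|\le v$ for a given $v\in[0,2]$. We observe either the *menu log* $(X_t,a_t,R_t)_{t\le T_0}$ or the *chosen log* $(\varphi_t,a_t,R_t)_{t\le T_0}$. We then play $T$ rounds with the same $\beta$ and a new, arbitrary, fixed residual $\delta$ in the unit ball.

The chosen log is the one used by Lazzaretto et al. The value $v=2$ allows arbitrary changes between blocks.

Let $\mathcal E^{\rm menu}$ and $\mathcal E^{\rm ch}$ be the minimax values of $\mathbb E\|\hat\beta-\beta\|$ for the two logs. The worst case is over the parameters, the agent and the noise. Let $\mathcal R^{\rm menu}$ and $\mathcal R^{\rm ch}$ be the corresponding minimax values of the online regret $\mathbb E\sum_{t\le T}(\max_a\varphi_{t,a}^\top\gamma-\varphi_t^\top\gamma)$, where $\gamma=(\beta,\delta)$. Our procedures do not know the feature law. Our lower bounds hold for every law in Assumption 1, even when it is known.

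The rates are expressed through
$$\Delta_0=\sqrt{m/T_0},\qquad \bar v=\max\{v,\Delta_0\},\qquad \Delta=\Delta_0\,(\bar v/\Delta_0)^{1/Q_n}.$$

### 2.1 The effect of selection

Selection destroys decorrelation even for an agent that simply plays the best action. Let $m=1$, $x_{t,a}=\pm1$, $K=r=3$, $\beta=1$ and $\|\delta_t\|=1/2$, with $z_{t,a}$ uniform. Then $z_{t,a}^\top\delta_t$ is uniform on $[-\frac12,\frac12]$, so every action with $x_{t,a}=1$ beats every action with $x_{t,a}=-1$.

Let $M_k$ be the expected maximum of $k$ such uniform variables, so that $M_1=0$ and $M_2=1/6$. Conditioning on the number of positive $x_{t,a}$ gives
$$\mathbb E[x_tz_t^\top\delta_t]=\tfrac18M_3+\tfrac38M_2+\tfrac38M_1-\tfrac18M_3=\tfrac1{16}.$$
Least squares on the invariant feature therefore converges to $17/16$, however slowly $\delta_t$ moves.

The following properties do survive selection.

**Lemma 1.** Under Assumption 1, every unit vector $u$ and every $k\ge1$ satisfy $\mathbb E\max_a|x_{t,a}^\top u|^k\le(C\sqrt k)^k$ and $\mathbb P(x_{t,a}^\top u\ge\frac12)\ge c$. Moreover, there is a constant $\lambda\in(0,1)$ such that, for every agent,
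$$\lambda I\preceq\mathbb E[\varphi_t\varphi_t^\top\mid\mathcal F_{t-1}]\preceq KI .$$

*Proof.* The variable $x_{t,a}^\top u$ is symmetric and $\kappa$-sub-Gaussian, with variance one. This gives the moment bound, and the Paley–Zygmund inequality gives the probability bound. For a unit vector $w$, the variable $\varphi_{t,a}^\top w$ has second moment in $[1/(\kappa r),1]$ and fourth moment at most $C$. Paley–Zygmund and independence give $\mathbb P(\min_a|\varphi_{t,a}^\top w|\ge c)\ge c$. Finally, $(\varphi_t^\top w)^2$ lies between $\min_a(\varphi_{t,a}^\top w)^2$ and $\sum_a(\varphi_{t,a}^\top w)^2$. ∎

## 3 Algorithms

Both estimators are built from weighted sums of rewards. Each weight is determined before its reward is drawn, so the noise averages out. The weights are also chosen so that the residual contributions nearly cancel.

### 3.1 Matched menus

Call a menu *$h$-matched* if $\|z_{t,a}-z_{t,1}\|\le h$ for all $a$. On such a menu the agent has almost no influence on $z_t$. For a large constant $V_0$, set
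$$V=V_0(\bar v/\Delta_0)^{2/Q_n},\qquad h_j=V^{-q^j/2},\qquad A_j=\mathbb E\big[\mathbb 1\{X_t\text{ is }h_j\text{-matched}\}\,z_{t,1}z_{t,1}^\top\big].$$
Given $z_{t,1}$, a menu is $h$-matched with probability between $ch^d$ and $Ch^d$ for $h\le1$. Hence $A_j\succeq c_Ah_j^dI$ for a constant $c_A$.

Let $\ell\ge n$ be the least multiple of $n$ with $(1-\lambda)^{(\ell-n)/2}\le\bar v$, so that $\ell\le C\log(4/\bar v)$. Let $\mathcal N$ be a net of the unit sphere of $\mathbb R^m$ with small constant radius and $|\mathcal N|\le C^m$.

**Algorithm 1 (menu log).**

1. Estimate each $A_j$ by its sample mean over the first half of the log, rounded to whole blocks. Raise all eigenvalues below $c_Ah_j^d$ to that value, and call the result $\hat A_j$.
2. Cut the remaining rounds into $S$ segments of length $\ell$. Number the rounds of a segment $1,\dots,\ell$, and let $\mathbb 1_j$ indicate that its $j$th menu is $h_j$-matched.
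3. For each segment and each $u\in\mathcal N$, let $\sigma_u=\mathbb 1\{\min_ax_{1,a}^\top u\ge\frac12\}-\mathbb 1\{\max_ax_{1,a}^\top u\le-\frac12\}$ and compute
$$\tilde s_j=\begin{cases}V\sigma_u\mathbb 1_1\,z_{1,1},&j=1,\\ \mathbb 1_j\,z_{j,1}z_{j,1}^\top\hat A_j^{-1}s_{j-1},&2\le j\le n,\\ s_{j-1},&j>n,\end{cases}\qquad w_j=z_j^\top\tilde s_j,\qquad s_j=\tilde s_j-w_jz_j .$$
4. Let $G_u(\beta')$ be the average over segments of $\sum_jw_j(R_j-x_j^\top\beta')$. Return a minimizer $\hat\beta$ of $\max_{u\in\mathcal N}|G_u(\beta')|$ over $\|\beta'\|\le1$.

### 3.2 A backward pass

**Algorithm 2 (chosen log).** Let $\eta=\log T_0/(\lambda T_0)$, $D=\operatorname{diag}(\eta I_m,\frac12I_r)$ and $\hat\gamma_{T_0+1}=0$. For $t=T_0,\dots,1$, set
$$\hat\gamma_t=\hat\gamma_{t+1}+D\varphi_t(R_t-\varphi_t^\top\hat\gamma_{t+1}).$$
Return the first $m$ coordinates of $\hat\gamma_1$.

Because the pass runs backward, the weight it gives to $R_t$ depends only on $\varphi_1,\dots,\varphi_t$. It needs neither $v$ nor the change points.

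### 3.3 The online phase

Project $\hat\beta$ onto the unit ball and start from $\hat\delta_1=0$. In round $t$, play greedily for $(\hat\beta,\hat\delta_t)$. Then let $\hat\delta_{t+1}$ be the projection onto the unit ball of
$$\hat\delta_t+\tfrac{2}{\lambda t}\,z_t(R_t-x_t^\top\hat\beta-z_t^\top\hat\delta_t).$$
If the error bound for $\hat\beta$ exceeds $\sqrt{m/T}$, ignore the log and apply this projected gradient step to both components.

## 4 Error and regret analysis

### 4.1 Motivation: where the exponent comes from

Take $v$ of constant order. In the first round of a block, Algorithm 1 uses only $h_1$-matched menus. These have probability about $h_1^d$, so the variance is $V=h_1^{-d}$. The agent can still cause a bias of size $h_1$, which is recorded in $s_1$.

The second round cancels most of this bias, using $h_2$-matched menus. The correction has size only $h_1$, so it multiplies the variance by $h_1^2h_2^{-d}$. It costs nothing if $h_2=h_1^q$. Repeating this for $n$ rounds leaves variance $V$ and bias $h_1\cdots h_n=V^{-(Q_n-1)/2}$. Balancing this bias against $\sqrt V\Delta_0$ gives $\Delta$.

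### 4.2 Menu logs

**Theorem 1.** In Setting 1, under Assumption 1,
$$c\,\Delta\le\mathcal E^{\rm menu}\le C\,\Delta\log^2(4/\bar v).$$
Algorithm 1 attains the upper bound. In particular, for $v=2$ the minimax error is of exact order $(m/T_0)^{\alpha}$ with $\alpha=\frac12(1-1/Q_n)$.

| $\alpha$ | $n=1$ | $n=2$ | $n\to\infty$ |
|---|---|---|---|
| $K=2,\ r=2$ | $1/3$ | $3/7$ | $1/2$ |
| $K=3,\ r=2$ | $1/4$ | $1/3$ | $1/2$ |
| $K=5,\ r=3$ | $1/10$ | $5/42$ | $1/8$ |

The exponent increases with $n$ to $\min\{1/2,1/d\}$. Longer fixed blocks therefore approach the parametric exponent if and only if $(K-1)(r-1)\le2$.

The upper bound is proved in Appendix B.1. The lower bounds of all three theorems are derived in Appendix C.2 from the following lemma. Let $\theta_k=2Q_k/(Q_k-1)$, with $\theta_0=\infty$.

**Lemma 2 (hiding the invariant component).** In each case below there is a law $\mathbb P_0$ for the log and, for each $\beta$ with $\|\beta\|=b\in(0,1]$, a mixture $\mathbb P_\beta$ of instances of Setting 1 with invariant component $\beta$, such that $\mathrm{KL}(\mathbb P_\beta\|\mathbb P_0)$ is at most

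- (a) $CT_0v^2(b/v)^{\theta_n}$, for the menu log and $v>0$;
- (b) $\frac12T_0\,\mathbb E(|x_{1,1}^\top\beta|-cv)_+^2$, for the chosen log and $v>0$;
- (c) $\frac12T_0b^2$, for either log.

*Proof sketch.* The residual is drawn afresh in each block. The agent tilts its choice so that the posterior mean of $z_t^\top\delta_t$ shifts by exactly $-x_t^\top\beta$. The log then looks as if $\beta=0$. The required tilt is large when the $z_{t,a}$ are nearly parallel, and each tilt must be compensated in the later rounds of the block. The agent therefore gives up at a stopping time. The cost of doing so obeys the recursion $\theta_{k+1}=2+d-2d/\theta_k$. The full proof is in Appendix C.1.

### 4.3 Chosen logs

The guarantee for Algorithm 2 does not need Assumption 1. It allows correlated features, changing context laws and arbitrary residual paths.

**Proposition 1.** Suppose that $\|z_t\|\le1$, $\|x_t\|\le L$ with $L\ge1$, and $\lambda I\preceq\mathbb E[\varphi_t\varphi_t^\top\mid\mathcal F_{t-1}]\preceq\Lambda I$. If $T_0\ge3$ and $\eta L^2\le\frac12$, then Algorithm 2 satisfies
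$$\mathbb E\|\hat\beta-\beta\|\le3\sqrt{\frac{m\log T_0}{\lambda T_0}}+\frac{5\sqrt\Lambda\log T_0}{\lambda^2}\Big(\frac1{T_0}\sum_{t<T_0}\|\delta_{t+1}-\delta_t\|^2\Big)^{1/2}.$$

**Theorem 2.** In Setting 1, under Assumption 1, we have $c\,\bar v\le\mathcal E^{\rm ch}\le C\,\bar v\log T_0$.

Proposition 1 is proved in Appendix B.2. With Lemma 1 and $L=\kappa\sqrt m$, it gives the upper bound of Theorem 2. If $\eta L^2>\frac12$, the estimate $\hat\beta=0$ already satisfies that bound.

### 4.4 Complete regret analysis

**Theorem 3.** Let $\Phi(y)=\sqrt T+\min\{\sqrt{mT},Ty\}$. In Setting 1, under Assumption 1,
$$c\,\Phi(\Delta)\le\mathcal R^{\rm menu}\le C\,\Phi\big(\Delta\log^2(4/\bar v)\big),$$
$$c\,\Phi\big(\bar v/\sqrt{\log T_0}\big)\le\mathcal R^{\rm ch}\le C\,\Phi(\bar v\log T_0).$$

The proof is in Appendices B.3 and C.2. Ignoring logarithms, the regret is $O(\sqrt T)$ uniformly in $m$ exactly when the estimation error is $O(T^{-1/2})$. With menus, this means
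$$T_0\gtrsim mT\max\{1,v^2T\}^{1/(q+\dots+q^n)} .$$
Without menus, it means both $T_0\gtrsim mT$ and $v\lesssim T^{-1/2}$.

## 5 Conclusions

Whether an invariance can be exploited depends on how the history was collected and on what was stored. For slow drift, a backward pass removes the need for decorrelation. For fast drift, the rejected features are necessary, and Theorem 1 gives their value.

The results have several limits. The constants depend on $K$, $r$ and $n$, and Algorithm 1 takes time exponential in $m$. The lower bounds use an agent that knows the current residual, and noise that is sub-Gaussian but not Gaussian. We do not claim the same rates for narrower classes of agents or for exactly Gaussian noise.

## References

- Bastani, H., Bayati, M., and Khosravi, K. (2021). Mostly exploration-free algorithms for contextual bandits. *Management Science* 67.
- Bonhomme, S. (2025). Back to feedback: dynamics and heterogeneity in panel data. arXiv:2512.17576.
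- Bonhomme, S., Dano, K., and Graham, B. (2025). Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569.
- Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Chamberlain, G. (2022). Feedback in panel data models. *Journal of Econometrics* 226.
- Cherapanamjeri, Y., Daskalakis, C., Ilyas, A., and Zampetakis, M. (2022). What makes a good fisherman? Linear regression under self-selection bias. arXiv:2205.03246.
- Cheung, W. C., Simchi-Levi, D., and Zhu, R. (2019). Learning to optimize under non-stationarity. *AISTATS*.
- Deshpande, Y., Mackey, L., Syrgkanis, V., and Taddy, M. (2018). Accurate inference for adaptive linear models. *ICML*.
- Graham, B., and Powell, J. (2012). Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica* 80.
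- Honoré, B., and Kyriazidou, E. (2000). Panel data discrete choice models with lagged dependent variables. *Econometrica* 68.
- Hu, Z., Yao, Y., Zhang, J., and Zhou, Z. (2026). Dynamic regret for non-stationary linear bandits via misspecification reductions. arXiv:2607.02891.
- Khan, S., and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78.
- Khosravi, H., and Huo, X. (2026). Catching a moving subspace: low-rank bandits beyond stationarity. arXiv:2605.20269.
- Kowshik, S., Nagaraj, D., Jain, P., and Netrapalli, P. (2021). Streaming linear system identification with reverse experience replay. *NeurIPS*.
- Lazzaretto, M., Peters, J., and Pfister, N. (2026). Invariance-based dynamic regret minimization. arXiv:2603.03843.
- Lee, W. (2026). Identification and estimation of dynamic random coefficient models. arXiv:2505.01600.
- Russac, Y., Vernade, C., and Cappé, O. (2019). Weighted linear bandits for non-stationary environments. *NeurIPS*.
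- Tennenholtz, G., Shalit, U., Mannor, S., and Efroni, Y. (2021). Bandits with partially observable confounded data. *UAI*.

## A Further related works

**Bandits and selection.** Recent bounds for drifting linear bandits (Hu et al., 2026; Khosravi and Huo, 2026) concern data collected by the learner itself. Tennenholtz et al. (2021) use confounded logs with missing covariates and a fixed parameter. Cherapanamjeri et al. (2022) treat regression under a known selection rule. The success of greedy play under diverse contexts, which our online phase uses, is well known (Bastani et al., 2021).

**Panels with feedback.** For $v=2$, a block can be read as a unit observed for $n$ periods. Bonhomme et al. (2025) characterize moment conditions that remain valid under feedback, and Bonhomme (2025) surveys the area. Identification from rare, nearly degenerate covariate values appears in Honoré and Kyriazidou (2000), Khan and Tamer (2010), and Graham and Powell (2012). The first round of Algorithm 1 follows that idea. What we add is the chain of corrections with bandwidths $h_{j+1}=h_j^q$ and the matching lower bound.

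**Weights for adaptive data.** Shrinking a bias by successive projections with non-anticipating weights is the idea behind the decorrelation method of Deshpande et al. (2018). Kowshik et al. (2021) run gradient descent in reverse time to preserve a martingale structure. Algorithm 2 adapts these ideas to a drifting nuisance parameter by using two step sizes.

## B Error and regret analysis: proofs

### B.1 Upper bound in Theorem 1

If $T_0<8\ell$, the claimed bound exceeds a constant and is trivial. So assume $S\ge cT_0/\ell$.

Let $H_j=h_1\cdots h_j$ and $H_0=1$. Since $h_1^d=1/V$ and $h_{j+1}^d=h_j^2$,
$$H_j^d=H_{j-1}^2/V,\qquad \sqrt V\Delta_0=\sqrt{V_0}\,\Delta,\qquad H_n\bar v=V_0^{(1-Q_n)/2}\Delta. \tag{1}$$
Fix a segment and $u\in\mathcal N$. Let $\mathbb E_0$ denote expectation given everything before the segment. The constants in (2), (3) and (5) do not depend on $V_0$ or on the net.

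**Size of the weights.** For $j\le n$, the vector $\tilde s_j$ is parallel to $z_{j,1}$ and vanishes unless the menu is $h_j$-matched. Hence $\|s_j\|\le h_j\|\tilde s_j\|$. For $j<n$ it follows that $\|\tilde s_{j+1}\|\le C\mathbb 1_{j+1}\|\tilde s_j\|/h_j$. With $J_j=\mathbb 1_1\cdots\mathbb 1_j$, we obtain for $j\le n$
$$|w_j|\le\|\tilde s_j\|\le CJ_jV/H_{j-1},\qquad \mathbb E_0J_j\le CH_{j-1}^2/V,\qquad\mathbb E_0\|\tilde s_j\|\le CH_{j-1}. \tag{2}$$

For $j>n$ we have $s_j=P_{z_j}s_{j-1}$, so $|w_j|\le\|s_{j-1}\|\le\|\tilde s_n\|$. Lemma 1 gives $\mathbb E[\|s_j\|^2\mid\mathcal F_{j-1}]\le(1-\lambda)\|s_{j-1}\|^2$. By Jensen's inequality,
$$\mathbb E_0\|s_j\|\le CH_n(1-\lambda)^{(j-n)/2}\qquad(j\ge n). \tag{3}$$

**Bias.** Put $s_0=0$. We have $w_jz_j=\tilde s_j-s_j$ and $\delta_1=\dots=\delta_n$, so summation by parts gives
$$\sum_{j\le\ell}w_jz_j^\top\delta_j=\sum_{j\le n}(\tilde s_j-s_{j-1})^\top\delta_1+\sum_{j=n}^{\ell-1}s_j^\top(\delta_{j+1}-\delta_j)-s_\ell^\top\delta_\ell .$$
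By (3) and the choice of $\ell$, the last two terms have expected absolute value at most $CH_n\bar v$. Symmetry gives $\mathbb E_0\tilde s_1=0$. For $2\le j\le n$, we have $\mathbb E[\tilde s_j\mid\mathcal F_{j-1}]=A_j\hat A_j^{-1}s_{j-1}$. Also $\mathbb E_0[w_j\epsilon_j]=0$. Therefore
$$\Big|\mathbb E_0\sum_jw_j(R_j-x_j^\top\beta)\Big|\le C(\Delta+B),\qquad B=\sum_{j=2}^nH_{j-1}\|A_j\hat A_j^{-1}-I\|. \tag{4}$$

Raising the eigenvalues is a Frobenius projection onto a convex set that contains $A_j$. Thus $\mathbb E\|\hat A_j-A_j\|^2\le Ch_j^d/T_0$. Since $h_j^d\ge H_{j-1}^2/V$,
$$\mathbb EB\le C\sum_{j=2}^nH_{j-1}(T_0h_j^d)^{-1/2}\le C\sqrt{V/T_0}\le C\Delta .$$

**Signal.** Let $u'$ be a unit vector. For $j\ge2$, the vector $\tilde s_j$ is independent of $(x_{j,a})_a$. So (2), (3) and Lemma 1 give $\sum_{j\ge2}\mathbb E_0|w_jx_j^\top u'|\le Ch_1$. From $|w_1|\le V\mathbb 1_1$ we also get $\mathbb E_0|w_1x_1^\top u'|\le C$.

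On a matched menu $z_1^\top z_{1,1}\ge\frac12$. Hence $w_1x_1^\top u\ge\frac14V|\sigma_u|\mathbb 1_1$, whichever action is taken. The right side has mean at least $c$. Choose $V_0$ large enough that $Ch_1\le c/2$. Then there are constants $c_1\le C_1$ with
$$\mathbb E_0\sum_jw_jx_j^\top u\ge c_1,\qquad\Big|\mathbb E_0\sum_jw_jx_j^\top u'\Big|\le C_1. \tag{5}$$
We take the radius of $\mathcal N$ to be $c_1/(16C_1)$.

**Concentration.** Let $Y=\sum_jw_jU_j$, where either $U_j=R_j-x_j^\top\beta$ for all $j$, or $U_j=x_j^\top u'$ for all $j$ and some $u'\in\mathcal N$. In the first case, $U_j$ has $k$th absolute moment at most $C^kk!$ given the past, the menu and the action. In the second case, $|U_j|\le\max_a|x_{j,a}^\top u'|$, which has the same moment bound and is independent of $J_{\min\{j,n\}}$. By (2), for all integers $k\ge2$,
$$\mathbb E_0|Y|^k\le k!\,(C\ell)^k\,V\,(V/H_n)^{k-2}.$$

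We use Bernstein's inequality in the following form. If adapted variables $Y_1,\dots,Y_S$ have conditional absolute moments at most $k!\,\sigma^2M^{k-2}$ for all $k\ge2$, then with probability at least $1-2e^{-y}$ their average is within $C(\sigma\sqrt{y/S}+My/S)$ of the average of their conditional means. This follows by applying the moment generating function bound of Boucheron et al. (2013, Theorem 2.10) conditionally at each step.

Take $y=my'$ with $y'\ge1$. By (1) and $\bar v\le2$, the deviation is at most
$$C\ell^2y'\big(\sqrt V\Delta_0+V\Delta_0^2/H_n\big)\le C\ell^2\Delta\,y'.$$
Let $Z$ be the largest deviation over the at most $C^m$ choices of $Y$. A union bound and integration give $\mathbb EZ\le C\ell^2\Delta$.

**Conclusion.** Let $\Gamma_u$ be the average over segments of $\sum_jw_jx_j$. By (4) and the definition of $\hat\beta$, every $u\in\mathcal N$ satisfies
$$\Gamma_u^\top(\beta-\hat\beta)=G_u(\hat\beta)-G_u(\beta)\le C(\Delta+B+Z).$$
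Suppose that $Z\le c_1/2$. Then (5) gives $\Gamma_u^\top u\ge c_1/2$ and $\|\Gamma_u\|\le2\max_{u'\in\mathcal N}|\Gamma_u^\top u'|\le4C_1$. For the net point $u$ nearest to the direction of $\beta-\hat\beta$, the left side above is then at least $\frac14c_1\|\hat\beta-\beta\|$. If instead $Z>c_1/2$, then $\|\hat\beta-\beta\|\le2\le4Z/c_1$.

In both cases $\|\hat\beta-\beta\|\le C(\Delta+B+Z)$. Taking expectations finishes the proof. ∎

### B.2 Proof of Proposition 1

Write $N=T_0$. Let $M_0=[I_m\ \ 0]$, $W_t=M_{t-1}D\varphi_t$ and $M_t=M_{t-1}-W_t\varphi_t^\top$. Split the columns as $M_t=[M_t^{\rm inv}\ \ M_t^{\rm res}]$.

The update gives $M_{t-1}\hat\gamma_t=M_t\hat\gamma_{t+1}+W_tR_t$, so $\hat\beta=\sum_tW_tR_t$. Summation by parts yields
$$\hat\beta-\beta=\sum_tW_t\epsilon_t-M_N\binom{\beta}{\delta_N}+\sum_{t<N}M_t^{\rm res}(\delta_{t+1}-\delta_t). \tag{6}$$

Since $\varphi_t^\top D\varphi_t\le1$,
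$$M_tDM_t^\top\preceq M_{t-1}DM_{t-1}^\top-W_tW_t^\top .$$
Hence $\|M_t^{\rm inv}\|\le1$ and $\sum_tW_tW_t^\top\preceq\eta I$. The first term of (6) is a martingale with second moment at most $2m\eta$.

Since $D\succeq\eta I$, we also have $\mathbb E[W_tW_t^\top\mid\mathcal F_{t-1}]\succeq\lambda\eta M_{t-1}DM_{t-1}^\top$. Taking traces gives $\mathbb E\|M_N\|_F^2\le me^{-\lambda\eta N}=m/N\le m\eta$. The first two terms of (6) thus contribute at most $3\sqrt{m\eta}$.

For the third term, put $y_s=M^{\rm inv}_{s-1}x_s$. We have $M_t^{\rm res}=M_{t-1}^{\rm res}(I-\frac12z_tz_t^\top)-\eta y_tz_t^\top$. Unrolling this shows that the term equals $-\eta\sum_sy_sk_s$, where
$$k_s=\sum_{t=s}^{N-1}z_s^\top\big(I-\tfrac12z_{s+1}z_{s+1}^\top\big)\cdots\big(I-\tfrac12z_tz_t^\top\big)(\delta_{t+1}-\delta_t).$$
Each matrix factor multiplies the expected squared norm of the row vector on its left by at most $1-3\lambda/4$. Minkowski's inequality and Young's convolution inequality give
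$$\sum_s\mathbb Ek_s^2\le\Big(\frac8{3\lambda}\Big)^2\sum_t\|\delta_{t+1}-\delta_t\|^2 .$$

Next, $\mathbb E[\exp(y_sy_s^\top/L^2)\mid\mathcal F_{s-1}]\preceq(1+2\Lambda/L^2)I$. Iterating the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ and applying Jensen's inequality gives
$$\mathbb E\Big\|\sum_sy_sy_s^\top\Big\|\le L^2\log m+2\Lambda N\le3\Lambda N .$$
The last step uses $m\le L^2/\lambda\le N$ and $L^2\log N\le\lambda N$. Finally, $\|\sum_sy_sk_s\|^2\le\|\sum_sy_sy_s^\top\|\sum_sk_s^2$, and the Cauchy–Schwarz inequality gives the second term of the claim. ∎

### B.3 Upper bounds in Theorem 3

Condition on the log. Put $e=\|\hat\beta-\beta\|$ and $y_t=\mathbb E\|\hat\delta_t-\delta\|^2$. Expand the square in the update, and apply $2A(B-A)\le B^2-A^2$ with $A=z_t^\top(\hat\delta_t-\delta)$ and $B=x_t^\top(\beta-\hat\beta)$. Lemma 1 gives
$$y_{t+1}\le(1-2/t)y_t+Ce^2/t+C/t^2 .$$
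Since $y_1,y_2\le4$, induction gives $y_t\le C(e^2+1/t)$.

The greedy action loses at most twice the largest prediction error on the menu. Its expected loss is therefore at most $2\sqrt{K(e^2+y_t)}$, and the regret is at most $C(\sqrt T+Te)$.

When both components are updated, the same recursion holds with $e=0$ and last term $Cm/t^2$. This gives regret $C\sqrt{mT}$. The upper bounds of Theorems 1 and 2 complete the proof. ∎

## C Lower bounds

### C.1 Proof of Lemma 2

For (c), take $\delta_t=0$, uniform actions and standard Gaussian noise. Parts (a) and (b) share the following construction.

**Construction.** Let $\rho=v/(32n\sqrt r)$. Independently in each block, draw $\omega$ uniformly from $\{\pm1\}^r$ and set $\delta=\rho\omega$. Every resulting path is allowed by Setting 1, and $|z^\top\delta|\le1/(16n)$ for unit $z$. The blocks will be independent and identically distributed, so we treat one block with rounds $1,\dots,n$.

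The reward is $R_j=\xi_j+\zeta_j$, with conditionally independent summands. The variable $\xi_j\in\{\pm1\}$ has mean $o_j+z_j^\top\delta$, and $\zeta_j\sim N(x_j^\top\beta-o_j,1)$. The offset $o_j\in[-\frac14,\frac14]$ is specified below as a function of the logged features and actions. This noise satisfies the condition of Section 2. We include both summands in the filtration and in the log, which can only increase the divergence. Under $\mathbb P_0$ we have $\beta=0$, $o_j=0$ and uniform actions.

Let $\mu_j$ and $\nu_j$ be the posterior densities of $\omega$ after $j$ rounds, under $\mathbb P_\beta$ and $\mathbb P_0$ respectively, at the same logged data. Densities and integrals refer to the uniform law on $\{\pm1\}^r$. Since $\nu_j\propto\prod_{i\le j}(1+\xi_i\rho z_i^\top\omega)$, we have $\frac78\le\nu_j\le\frac87$. Put
$$e_j=\|\mu_j-\nu_j\|_\infty,\qquad D_j=\int\omega\,(\mu_{j-1}-\nu_{j-1}).$$
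Then $e_0=0$, and $\|D_j\|\le e_{j-1}$ by Bessel's inequality.

**One hidden round.** Suppose that $e_{j-1}\le\frac14$, so $\mu_{j-1}\ge\frac58$. Call round $j$ *hidden* if two conditions hold.

- Its logged features and action have the same law, given the earlier log, as under $\mathbb P_0$.
- Observing them changes the posterior to $\mu'=\mu_{j-1}+g^\top\omega$, where $\sqrt r\|g\|\le\frac14$ and $z_j^\top g=-z_j^\top D_j-o_j/\rho$.

In a hidden round, the mean of $\xi_j$ given the log so far is
$$o_j+\rho z_j^\top\!\int\omega\,\mu'=\rho z_j^\top\!\int\omega\,\nu_{j-1}=:\bar\xi ,$$
exactly as under $\mathbb P_0$. So only $\zeta_j$ contributes to the divergence. Bayes' rule gives
$$\mu_j-\nu_j=\frac{(\mu'-\nu_{j-1})(1+\xi_j\rho z_j^\top\omega)+\mu'\xi_jo_j}{1+\xi_j\bar\xi}.$$
Using $|\bar\xi|\le\frac1{16}$ and $\mu'\le\frac87+\frac12$, we obtain
$$e_j\le2\big(e_{j-1}+\sqrt r\|g\|+|o_j|\big). \tag{7}$$

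**Part (b).** Let $o(x)$ be $x^\top\beta$ clipped to $[-c_0\rho,c_0\rho]$, for a small constant $c_0$, and set $o_j=o(x_j)$. For $\varphi=(x,z)$ define
$$y(\varphi)=-z^\top D_j-o(x)/\rho,\qquad g(\varphi)=y(\varphi)z-P_z(\mathbb EP_z)^{-1}\mathbb E[y(\varphi)z].$$
The expectations are over one fresh feature vector. We have $\mathbb Eg=0$ and $z^\top g=y$. Since $\mathbb EP_z\succeq I/(2\kappa)$, also $\|g\|\le C(e_{j-1}+c_0)$.

Put $f(\varphi)=g(\varphi)^\top\omega/\mu_{j-1}(\omega)$. The agent plays $a$ with probability
$$\frac1K\Big(1+f(\varphi_{j,a})-\frac1{K-1}\sum_{a'\ne a}f(\varphi_{j,a'})\Big).$$
These numbers sum to one. They are nonnegative if $\sqrt r\|g\|\le\frac14$, because then $|f|\le\frac12$.

Given $\omega$, the pair $(a_j,\varphi_j)$ has density $1+f(\varphi_j)$ with respect to its law under $\mathbb P_0$. Moreover $\mu_{j-1}(1+f)=\mu_{j-1}+g^\top\omega$ integrates to one. So the round is hidden, and (7) gives $e_j\le C(e_{j-1}+c_0)$. For small $c_0$, induction shows that all the size conditions hold in all $n$ rounds. Each round then contributes $\frac12\mathbb E(x^\top\beta-o(x))^2$ to the divergence, which proves (b).

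**Part (a): nearly parallel menus.** Let $\bar P_j=\frac1K\sum_aP_{z_{j,a}}$ and $\chi_j=\lambda_{\min}(\bar P_j)^{1/2}$, which lies in $(0,1]$ almost surely. If $\chi_j\le h$, some unit vector $u$ satisfies $\|P_{z_{j,a}}u\|\le\sqrt Kh$ for all $a$. Since $\|P_zu\|=\|zz^\top-uu^\top\|$, the triangle inequality gives $\|P_{z_{j,1}}z_{j,a}\|\le2\sqrt Kh$ for all $a$. Hence
$$\mathbb P(\chi_j\le h)\le Ch^d\qquad(h>0). \tag{8}$$

Given numbers $y_1,\dots,y_K$, put $\bar y=\frac1K\sum_ay_az_{j,a}$ and $g_a=y_az_{j,a}-P_{z_{j,a}}\bar P_j^{-1}\bar y$. Because $\frac1K\sum_a\|P_{z_{j,a}}\bar P_j^{-1}\bar y\|^2=\bar y^\top\bar P_j^{-1}\bar y$, we have
$$\sum_ag_a=0,\qquad z_{j,a}^\top g_a=y_a,\qquad\|g_a\|\le2\sqrt K\,\max_{a'}|y_{a'}|\,/\chi_j . \tag{9}$$

**Part (a): the agent.** With $C_0=32\sqrt{Kr}$, define
$$\bar e_0=b/\rho,\qquad\psi_j=C_0\big(\bar e_{j-1}+\max_a|x_{j,a}^\top\beta|/\rho\big),\qquad\bar e_j=\psi_j/\chi_j .$$
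Let $\tau$ be the first $j\le n$ with $\bar e_j>\psi_j^{2/\theta_{n-j}}$, and let $\tau=n+1$ if there is none. This stopping time depends only on the menus. Since $\psi_j\le\bar e_j$ and $\theta_{n-j}>2$, we have $\bar e_j\le1$ for $j<\tau$.

For $j<\tau$, set $o_j=x_j^\top\beta$ and apply (9) with $y_a=-z_{j,a}^\top D_j-x_{j,a}^\top\beta/\rho$. The agent plays $a$ with probability $\frac1K(1+g_a^\top\omega/\mu_{j-1}(\omega))$. For $j\ge\tau$, it plays uniformly and $o_j=0$.

We show by induction that each round $j<\tau$ is hidden and satisfies $e_j\le\bar e_j/4$. The induction hypothesis gives $e_{j-1}\le\frac14$, and it shows that $e_{j-1}$, $|y_a|$ and $|o_j|$ are all at most $\psi_j/C_0$. By (9), $\sqrt r\|g_a\|\le\bar e_j/16$, so the action probabilities are valid. Averaged over $\mu_{j-1}$ they equal $1/K$, and the posterior after action $a$ is $\mu_{j-1}+g_a^\top\omega$. The round is therefore hidden, and (7) gives
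$$e_j\le2\big(\tfrac1{32}+\tfrac1{16}+\tfrac1{32}\big)\bar e_j=\bar e_j/4 .$$
In these rounds $\zeta_j\sim N(0,1)$, so they contribute no divergence.

From round $\tau$ on, both posteriors are multiplied by the same likelihood, with values in $[\frac{15}{16},\frac{16}{15}]$, and renormalized. Hence $e_{j-1}\le Ce_{\tau-1}\le C\psi_\tau$ for $j\ge\tau$. The two conditional means of $\xi_j$ lie in $[-\frac1{16},\frac1{16}]$ and differ by at most $\rho e_{j-1}$. So $\xi_j$ contributes at most $C\rho^2\psi_\tau^2$.

The variable $\zeta_j$ contributes $\frac12(x_j^\top\beta)^2$. This is at most $\rho^2\psi_\tau^2$ for $j=\tau$, and has conditional mean $b^2/2\le\rho^2\psi_\tau^2$ for $j>\tau$. By the chain rule, the divergence of one block is at most
$$C\rho^2\,\mathbb E\big[\psi_\tau^2\,\mathbb 1\{\tau\le n\}\big]. \tag{10}$$

**Part (a): the cost of stopping.** From $Q_{k+1}=1+qQ_k$ we get $\theta_1=2+d$ and $\theta_{k+1}=2+d-2d/\theta_k$. In particular $\theta_{k+1}-d=2(\theta_k-d)/\theta_k$, so every $\theta_k$ exceeds $d$. For $k\ge1$ and a fixed number $\psi>0$, (8) gives
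$$\mathbb E\min\{\psi^2,(\psi/\chi_j)^{\theta_k}\}=\psi^2\int_0^1\mathbb P\big(\chi_j<\psi^{1-2/\theta_k}s^{-1/\theta_k}\big)\,ds\le\frac{C\theta_k}{\theta_k-d}\,\psi^{\theta_{k+1}}. \tag{11}$$

Let $F_j=\mathbb E[\psi_\tau^2\mathbb 1\{\tau\le n\}\mid X_1,\dots,X_j]$. We claim that $F_j\le C\bar e_j^{\,\theta_{n-j}}$ on $\{\tau>j\}$, for $0\le j<n$. We use two facts. First, $\chi_j$ is independent of $\psi_j$ and the earlier menus. Second, Lemma 1 and $\bar e_{j-1}\ge b/\rho$ give $\mathbb E[\psi_j^{\theta_k}\mid X_1,\dots,X_{j-1}]\le C\bar e_{j-1}^{\,\theta_k}$ for $k\ge1$.

On $\{\tau\ge n\}$, we have $\tau=n$ exactly when $\chi_n<\psi_n$. So (8) gives the claim for $j=n-1$.

Suppose that the claim holds for some $j\ge1$. On $\{\tau\ge j\}$, the definition of $\tau$ gives
$$\psi_j^2\,\mathbb 1\{\tau=j\}+\bar e_j^{\,\theta_{n-j}}\mathbb 1\{\tau>j\}=\min\{\psi_j^2,(\psi_j/\chi_j)^{\theta_{n-j}}\}.$$
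Taking conditional expectations and using (11) proves the claim for $j-1$.

Thus (10) is at most $C\rho^2(b/\rho)^{\theta_n}$. Summing over the blocks proves (a). ∎

### C.2 Lower bounds in Theorems 1–3

We use a standard hypercube argument.

**Lemma 3.** Let $\beta$ be uniform on $\{\pm b/\sqrt m\}^m$. Suppose that, for every $\beta$, the law of the data has divergence at most $\mathcal I$ from one fixed law. Then $\bar\beta=\mathbb E[\beta\mid\text{data}]$ satisfies $\mathbb E\|\bar\beta\|^2\le2b^2\mathcal I/m$.

*Proof.* The mutual information between $\beta$ and the data is at most $\mathcal I$. Since the coordinates are independent, it is at least the sum of the coordinatewise mutual informations. By Pinsker's inequality, the $i$th of these is at least $m\,\mathbb E\bar\beta_i^2/(2b^2)$. ∎

Fix a small constant $\iota>0$. For a sufficiently small constant $c'$, Lemma 2 gives $\mathcal I\le\iota m$ in each of the following cases.

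- For the menu log, when $b\le c'\Delta$. If $v\le\Delta_0$, use (c). Otherwise use (a) and the identity $T_0v^2(\Delta/v)^{\theta_n}=m$.
- For the chosen log, when $b\le c'\Delta_0$, by (c).
- For the chosen log, when $b\le c'v/\sqrt{\log T_0}$. Here sub-Gaussian tails bound (b) by $CT_0b^2e^{-cv^2/b^2}\le Cb^2$.

**Estimation.** Projecting an estimate onto the ball of radius $b$ does not increase its error under this prior. After projection,
$$\mathbb E\|\hat\beta-\beta\|\ge\mathbb E[\beta^\top(\beta-\hat\beta)]/b\ge b-\mathbb E\|\bar\beta\|\ge b(1-\sqrt{2\iota}).$$
This proves $\mathcal E^{\rm menu}\ge c\Delta$ and $\mathcal E^{\rm ch}\ge c\Delta_0$.

The bound in (b) vanishes for the two vectors $\beta=\pm(cv/\kappa,0,\dots,0)$. They produce the same law for the chosen log, so $\mathcal E^{\rm ch}\ge cv/\kappa$. This completes the proofs of Theorems 1 and 2.

**Regret.** Take $b$ as above, reduced if necessary so that $b\le c'\sqrt{m/T}$. In the online phase, let $\delta=0$ and let the noise be standard Gaussian. The online rounds add at most $KTb^2/2\le\iota m$ to the divergence from the model with $\beta=0$.

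Let $\bar\beta_t$ be the posterior mean of $\beta$ before online round $t$. The new menu is independent of $\beta$ and the past. By Lemma 3, the learner's expected reward is at most
$$\mathbb E\max_a|x_{t,a}^\top\bar\beta_t|\le\sqrt{K\,\mathbb E\|\bar\beta_t\|^2}\le2b\sqrt{K\iota}.$$
The optimal expected reward is at least $\frac12\mathbb E|(x_{t,1}-x_{t,2})^\top\beta|\ge cb$, by Lemma 1. For small $\iota$, the regret is therefore at least $cTb$. This gives the second term of $\Phi$ in both lower bounds.

For the term $\sqrt T$, let $\beta=0$, fix any historical instance, and draw the online residual uniformly from $\pm(c'/\sqrt T,0,\dots,0)$. Subtracting $\mathbb Ez_{t,a}$ from every action's features does not change the regret. The same argument then applies in dimension one, with the centered first coordinate of $z_{t,a}$ in place of $x_{t,a}$. It gives regret at least $c\sqrt T$, which completes the proof of Theorem 3. ∎
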